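# Private Agnostic Smoothed Online Learning without a Base Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smoothed online learning, each covariate has conditional density at most $1/\sigma$ with respect to a base measure $\mu$. When $\mu$ is known, this assumption makes every VC class learnable both online and privately. When $\mu$ is unknown, existing learners use past covariates in place of samples from $\mu$, and these are the data that privacy must protect. We show that privacy does not require the base measure. For every class of VC dimension $d$, we give a learner that is $(\varepsilon,\delta)$-jointly differentially private against arbitrary adaptive adversaries. On smooth covariates with adversarial labels, its regret is $\widetilde O\big((d/\varepsilon+\sqrt d/\varepsilon^2)\sqrt{T/\sigma}\big)$. It uses no public data and no knowledge of $\mu$. Up to logarithmic factors, the dependence on $T$ and $\sigma$ is optimal even among non-private learners. The learner charges each past covariate only for predictions that it influences, and retires it when its budget is spent. A surprise lemma that tolerates deletions chosen in hindsight controls the effect of these retirements.

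## 1 Introduction

Statistical learning needs only a class of finite VC dimension and independent data. Applications often add two requirements: the data arrive sequentially and react to the learner, and they belong to people whose privacy must be protected. Either requirement alone rules out a class as simple as thresholds on the line (Littlestone, 1988; Alon et al., 2019).

Smoothed analysis addresses both obstacles (Rakhlin et al., 2011; Haghtalab et al., 2020). It assumes that the law $p_t$ of the covariate $X_t$ given the past satisfies
$$\left\|\frac{\mathrm dp_t}{\mathrm d\mu}\right\|_\infty\le\frac1\sigma$$
for a fixed probability measure $\mu$. A learner that knows $\mu$ can replace the class by a finite cover before seeing any data, and finite classes can be learned online and privately. Knowing $\mu$, however, amounts to having a model of nature or a source of public data.

For online learning, this requirement has been removed. Block, Rakhlin and Shetty (2024) treated well-specified labels, and Blanchard (2025) treated adversarial labels. Voitovych, Block, Rakhlin and Shetty (2026) obtained regret $\widetilde O(d\sqrt{T/\sigma})$ with one call per round to an empirical risk minimization (ERM) oracle, by placing Gaussian perturbations on the observed covariates. In these agnostic learners, past covariates do the work of samples from $\mu$.

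For privacy, this substitution is a problem, because the cover now depends on the users' data. Indeed, a learner that *publishes its hypotheses* under differential privacy cannot learn thresholds without information about $\mu$, even when $\sigma=1$. This follows from Alon et al. (2019) by online-to-batch conversion. But an online learner only has to give each user a prediction. The appropriate requirement is then *joint* differential privacy: the predictions given to everyone else should reveal almost nothing about a user's covariate and label. We ask whether smoothed online learning with an unknown base measure remains possible under this requirement, and at what cost.

**Main results.** We show that privacy costs only logarithmic factors in the dependence on $T$ and $\sigma$. For every binary class of VC dimension $d$, there is an $(\varepsilon,\delta)$-jointly private learner with
$$\mathbb E\,\mathrm{Reg}_T\le\widetilde O\left(\Big(\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\Big)\sqrt{\frac T\sigma}\right)\tag{1}$$
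for every base measure. Privacy holds on all inputs, smooth or not, and the learner need not know $\mu$, $\sigma$ or $T$. For constant $\varepsilon$, (1) is the non-private rate of Voitovych et al. (2026). It is within $\widetilde O(\sqrt d)$ of the non-private lower bound (Blanchard, 2025).

This is a statistical result: the learner makes $T^{O(d)}$ oracle calls and is not oracle-efficient. For comparison, standard privacy tools applied to Gaussian follow-the-perturbed-leader (FTPL) give an oracle-efficient learner with regret of order $T^{4/5}$ (Proposition 3.3).

**Technical overview.** The standard approach splits the data among $k$ learners and aggregates their predictions. Composition over $T$ rounds requires $k\gtrsim\sqrt T$, while splitting inflates the regret to $\sqrt{kT}$. To do better, we must use individual records heavily and yet not pay for each of them in every round.

*Step 1: A hierarchy that limits the use of labels.* We run nested exponential weights at temperatures $\tau_0<\tau_1<\dots<\tau_J$, where each level refines the choice of the level above. A label first acts at the lowest temperature. After about $\tau_j^2$ uses at level $j$, it is passed to the next level. Each level therefore spends only a small constant amount of the label's privacy budget.

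*Step 2: Individual accounting for covariates.* Every level needs old covariates, which we call *hints*, to discretize the class. A hint is *flagged* when two random choices that should agree on it do not, and it is retired after many flags. The danger is a cascade, in which one user's presence changes when others are retired, and those changes propagate. We prevent this by coupling the levels softly, so that one hint changes the probability of any outcome by at most a constant factor. The flags of all other users can then be treated as public, and a user's privacy loss is controlled by her own flags.

*Step 3: Closing the loop.* Retirements cause disagreements, disagreements cause flags, and flags cause retirements. We prove a surprise lemma in which each deleted covariate costs at most one additional disagreement, however the deletions are chosen. This makes the feedback loop a contraction.

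**Conventions and notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $[n]=\{1,\dots,n\}$. The notation $\widetilde O$ hides powers of $\log(2T/\delta)$. Throughout, $\varepsilon,\delta,\sigma\in(0,1]$. To avoid questions of measurability, the class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ is countable, with a fixed enumeration. Its VC dimension is $d\ge1$.

## 2 Preliminaries and Related Work

**Online learning and smoothness.** In round $t$, the adversary produces a *record* $(X_t,Y_t)\in\mathcal X\times\{\pm1\}$. It may use the entire past, but not the learner's coins for round $t$. The learner sees $X_t$, predicts $\hat Y_t\in\{\pm1\}$, and then sees $Y_t$. Its regret is
$$\mathrm{Reg}_T=\max_{f\in\mathcal F}\sum_{t\le T}Y_t\big(f(X_t)-\hat Y_t\big).$$
The adversary is *$\sigma$-smooth* if, for some fixed $\mu$, every conditional law $p_t$ satisfies $p_t\le\mu/\sigma$.

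**Joint differential privacy.** Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. We use the adaptive form of joint differential privacy (Kearns et al., 2014; Kaplan et al., 2023). An adversary chooses arbitrary records based on the predictions it has seen. In one round $i$ of its choice, it submits two records. The learner receives one of them, and $\hat Y_i$ is withheld from the adversary. The learner is *$(\varepsilon,\delta)$-jointly private* if, for every adversary, the two resulting laws of the adversary's view are $(\varepsilon,\delta)$-close.

**Patterns.** For a collection $H$ of past rounds, possibly with repetitions, a *pattern on $H$* is a vector $f|_H=(f(X_u))_{u\in H}$ with $f\in\mathcal F$. By the Sauer–Shelah lemma, there are at most $(T+1)^d$ patterns. We write $\mathrm{rep}(a)$ for the first function with pattern $a$. For patterns or functions, $\mathrm d_H(\cdot,\cdot)$ counts their disagreements on $H$.

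**Related work.** Private learning under smoothness has been studied with a known base measure, a known family of distributions, or public samples (Haghtalab et al., 2020; Block, Bun et al., 2024; Blanchard et al., 2026). The learners for an unknown base measure cited above are not private, nor are those of Buzaglo and Hazan (2026) and Chen and Yu (2026).

Jointly private online learners are known for Littlestone classes (Kaplan et al., 2023; Sanyal, 2026). For general VC classes, private prediction answers unlabeled queries using a fixed i.i.d. training set (Dwork and Feldman, 2018; Yan, 2026). The closest result is that of Naor et al. (2023), which also protects the queries, with accuracy guarantees for i.i.d. realizable data. We know of no earlier jointly private regret bound for general VC classes with an unknown base measure.

Several of our ingredients have precedents.

- Beimel et al. (2015) ran the exponential mechanism over patterns on private points, and Dagan and Feldman (2020) subsampled those points for stability.
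- Charging and retiring individual records appears in Kaplan et al. (2021) and Feldman and Zrnic (2021). Lemma A.4 is a form of the target-charging argument of Cohen and Lyu (2023).
- Our nested epochs are inspired by the recursive covers of Blanchard (2025).
- Surprise lemmas without deletions are due to Xie et al. (2023), Block, Rakhlin and Shetty (2024), and Voitovych et al. (2026). From the last paper we also take the idea of comparing the learner with exponential weights at a constant learning rate, on a cover that exists only in the analysis.

## 3 Main Results

We first define the learner, which takes $T,\sigma,\varepsilon,\delta$ as inputs.

**Parameters.** For a large universal constant $C_0$, let
$$\Lambda=\lceil C_0\log(2T/\delta)\rceil,\qquad s=d\Lambda,\qquad\rho=\frac{\varepsilon^2}{\Lambda^7},\qquad\tau=\frac{\Lambda^4(s+1/\rho)}\rho,\qquad\tau_j=2^j\tau.$$
Let $J$ be the least positive integer with $\tau_J\ge\sqrt{T\tau/s}$. Then $J+2\le\Lambda$, and any collection of rounds has at most $e^s$ patterns. Each level $0\le j<J$ has a flag budget, an audit budget and a time limit:
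$$R_j=\rho\tau_j,\qquad E_j=\frac{\rho\tau_j^2}\Lambda,\qquad b_j=\Big\lceil\tau_j\sqrt{s\sigma T/\tau}\Big\rceil.$$
To *test $n$ against $N$* is to toss a coin that *fires* with probability $1/(1+e^{-\Lambda(n/N-2)})$. The test *misbehaves* if it fires when $n\le N$ or fails to fire when $n\ge3N$. This has probability at most $e^{-\Lambda}$.

**State.** Each level $j<J$ divides time into epochs, and the epochs of lower levels are nested in those of higher levels. Let $I_j$ be the set of rounds already played in the current level-$j$ epoch. Let $I_J$ be the set of all past rounds, and let $I_{-1}=\emptyset$. Level $j<J$ also keeps an audit counter, a *pool* $S_j$ of rounds preceding its current epoch, and a flag counter for each member of the pool. Initially, pools are empty and counters are zero.

**Hints and potentials.** To *draw hints*, put each member of $S_j$ in $H_j$ independently with probability $1/\tau_j$, for each $j<J$. Assign each member of $H_j$ to one of $\Lambda$ groups $H_{j,1},\dots,H_{j,\Lambda}$ uniformly at random. Copies of a round at different levels count as different hints. Set $H_{-1}=H_J=\emptyset$.

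For a pattern $a$ on $H_j\cup H_{j-1}$ and a vector $c\in\{\pm1\}^{H_j}$, define recursively, starting from $\Phi_{-1}=0$,
$$
\begin{aligned}
M_j(a)&=\max\Big\{\sum_{u\in I_j\setminus I_{j-1}}Y_uf(X_u):f\text{ has pattern }a\Big\},\\
W_j(a\mid c)&=\exp\Big(-\mathrm d_{H_j}(a,c)+\frac{M_j(a)+\Phi_{j-1}(a)}{\tau_j}\Big),\\
\Phi_j(c)&=\tau_j\log\sum_aW_j(a\mid c).
\end{aligned}\tag{2}
$$
When a larger pattern or a function appears in place of $c$, it is restricted to $H_j$.

**Paths.** Given the hints and the query $X_t$, a *path* $\omega=(\omega_J,\dots,\omega_0)$ is drawn from the top down. The top node $\omega_J$ is a pattern $a_J$ drawn proportionally to $W_J$, and we set $Z_J=1$. For $j<J$, the node $\omega_j$ has four parts.

1. A pattern $a_j$ is drawn proportionally to $W_j(\cdot\mid a_{j+1})$.
2. For each $k\in[\Lambda]$, a *voter* $v_{j,k}$ is drawn among the patterns $v$ on $H_{j,k}$, proportionally to $\exp(-\mathrm d_{H_{j,k}}(v,a_{j+1}))$.
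3. A *vote* $Z_j\in\{\pm1\}$ is drawn with $\mathbb P(Z_j=z)\propto\exp\big(z\sum_k\mathrm{rep}(v_{j,k})(X_t)\big)$.
4. The *flagged set* $F_j$ consists of the hints in $H_j$ on which $a_j$ or a voter disagrees with $a_{j+1}$. Level $j$ has an *alarm* if a test of $|F_j|$ against $R_j$ fires.

Let $D^\circ$ be the lowest level $j<J$ that has an alarm or has $Z_j\ne Z_{j+1}$. If there is none, let $D^\circ=J$. The *depth* is $D=\max\{0,D^\circ-G\}$, where $G$ is independent and $\mathbb P(G\ge n)=2^{-n}$ for integers $n\ge0$. Thus
$$\mathbb P(D\le j\mid\omega)=\min\{1,\tau_j/\tau_{D^\circ}\},\qquad\text{so}\qquad\frac{\mathbb P(D\le m\mid\omega)}{\tau_m}\le\frac{\mathbb P(D\le j\mid\omega)}{\tau_j}\quad\text{for }j\le m.\tag{3}$$

**Probes.** A *probe of type* $l\in\{-1,0,\dots,J\}$ draws fresh hints, a path $\omega$, and its depth $D$. It *audits* the levels $j\ge D$. Its *report* consists of $Z_0$, $D$, and the following flags.

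- Type $-1$ reports $F_j(\omega)$ for every audited level $j<J$.
- Type $l\ge0$ forms a *side path* $\omega'$ by keeping the nodes above level $l$ and redrawing the rest. It reports $F_j(\omega')$ for every audited level $j<J$ at which $\omega'$ has no alarm.

**One round.** On receiving $X_t$, the learner does the following.

1. Run one probe of each type, independently. Predict the vote $Z_0$ of the probe of type $-1$.
2. Add one to a level's audit counter for each probe that audits it. Add one to a hint's flag counter for each probe that reports it. Observe $Y_t$ and append $t$ to $I_0,\dots,I_J$.
3. For each $j<J$, test the audit counter against $E_j$. Level $j$ *expires* if this test fires or its epoch has lasted $b_j$ rounds.
4. End the epoch of each level $j$ at or below the highest expiring level. To do so, test each flag counter against $R_j$, and *retire* from $S_j$ the rounds whose tests fire. Then move $I_j$ into $S_j$, with flag counters zero, and reset the audit counter.

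**Theorem 3.1.** *The learner is $(\varepsilon,\delta)$-jointly private. Against every adversary that is $\sigma$-smooth with respect to any base measure,*
$$\mathbb E\,\mathrm{Reg}_T\lesssim\Big(\frac d\varepsilon+\frac{\sqrt d}{\varepsilon^2}\Big)\sqrt{\frac T\sigma}\,\log^{11}\frac{2T}\delta.$$

Appendix B proves privacy, and Appendix C proves the regret bound. Finite VC dimension is necessary even without privacy, so it characterizes jointly private learnability in this model. The inputs $\sigma$ and $T$ can be removed.

**Corollary 3.2.** *There is an $(\varepsilon,\delta)$-jointly private learner, depending only on $\mathcal F,\varepsilon,\delta$, that satisfies (1) for all $T$, $\sigma$ and $\mu$.*

For comparison, subsample-and-aggregate (Nissim et al., 2007) gives the following when applied to the learner of Voitovych et al. (2026).

**Proposition 3.3.** *There is an $(\varepsilon,\delta)$-jointly private learner that makes one weighted ERM call per round and has expected regret $\widetilde O(dT^{4/5}/\sqrt{\varepsilon\sigma})$ against every $\sigma$-smooth adversary.*

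Both statements are proved in Appendix D.

## 4 Analysis Techniques

The proof combines a surprise lemma with deletions (Section 4.1), stability estimates for probes (Section 4.2), and a regret bound for nested exponential weights (Section 4.3). From here on, implied constants do not depend on $C_0$, so $\Lambda$ may be assumed to exceed any of them. An event is *negligible* if its probability is $O(e^{-\Lambda/4})$. There are at most $4\Lambda^2T^2$ tests, so the event that some test misbehaves is negligible.

### 4.1 Surprise lemma with deletions

A surprise lemma says that predictable functions that are small on past covariates are rarely large on the next one. Our functions are small only on the covariates that have not been retired, and retirements depend on the whole trajectory. We therefore need a bound that holds for all deletion sets at once.

Let $\mathcal D=\{\mathbf 1[f\ne f']:f,f'\in\mathcal F\}$. The *cover event*, defined in Proposition A.1, has probability at least $1-1/T$.

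**Lemma 4.1.** *Let the adversary be $\sigma$-smooth with $\sigma T\ge1$, and let $b\ge1$ be an integer. Let $h_1,\dots,h_T$ be predictable mixtures of elements of $\mathcal D$. On the cover event, and outside an event of probability $4e^{-\Lambda}$, the following hold for all $K\subseteq[T]$.*

*(i)*
$$\sum_th_t(X_t)\le|K|+O\bigg(\frac b\sigma+s+\frac1b\sum_t\Big[s+\sum_{u\le t-b,\;u\notin K}h_t(X_u)\Big]\bigg).$$

*(ii) For all disjoint nonempty intervals $B_1,\dots,B_m\subseteq[T]$ of length at most $b$, and all $g_1,\dots,g_m\in\mathcal D$,*
$$\sum_{e\le m}\Big[\sum_{t\in B_e}g_e(X_t)-\frac18\sum_{u<\min B_e,\;u\notin K}g_e(X_u)\Big]\le|K|+O\Big(\frac b\sigma+sm\Big).$$

The proof looks forward in time. By smoothness, few covariates lie in their own test set while avoiding the later ones. Every other covariate in its own test set is either deleted or counted in a later in-sample sum.

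### 4.2 Stability of probes

Fix the state and the query. Neither lemma of this section assumes smoothness.

**Lemma 4.2 (One label).** *Let $P^+$ and $P^-$ be the laws of a probe's report with and without one term $Y_if(X_i)$ in the definition of $M_j$. Then*
$$\Big|\log\frac{P^+}{P^-}\Big|\lesssim\frac1{\tau_j},\qquad\mathrm{TV}(P^+,P^-)\lesssim\frac\Lambda{\tau_j}\,P^+(D\le j).$$

**Lemma 4.3 (One hint).** *Fix the hints and their groups, and let $w$ be one more hint, placed in a group of $H_j$. Let $P_l^+$ and $P_l^-$ be the laws of the report of a type-$l$ probe with and without $w$, where $w$ is erased from the report. Let $\Pi$ be the sum, over all types, of the probability that a probe run with $w$ reports $w$. Then, for every $l$,*
$$\Big|\log\frac{P_l^+}{P_l^-}\Big|\lesssim1,\qquad\mathrm{TV}(P_l^+,P_l^-)\lesssim\Lambda\Pi.$$

A hint can matter in two ways. It can penalize a pattern that disagrees with the level above, and then it is flagged whenever that pattern is drawn. It can also split a pattern into two of comparable weight. The soft coupling then copies its value incorrectly with constant probability, so it is flagged again. Both effects also change normalizing constants, and hence the probabilities of paths on which the hint plays no role. The side paths account for this.

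A record is a level-$j$ hint with probability only $1/\tau_j$. Its squared privacy loss is therefore about $\Pi/\tau_j^2$ per round, while it collects flags at rate $\Pi/\tau_j$. A lifetime of $R_j$ flags costs about $R_j/\tau_j=\rho$.

### 4.3 Regret of nested exponential weights

At the start of round $t$, define the *novelty* of level $j<J$ by
$$\nu_j(t)=\max_{f,f'\in\mathcal F}\Big[2\,\mathrm d_{I_j}(f,f')-\tfrac14\,\mathrm d_{S_j}(f,f')\Big]\ge0,\qquad\bar\nu_j(t)=\sum_{l\le j}\nu_l(t).$$
It measures how much of the current epoch lies in a region that the pool covers poorly. For a path, write $f_j=\mathrm{rep}(a_j)$.

**Lemma 4.4.** *Fix the state, and draw hints and a path. With probability at least $1-e^{-\Lambda/2}$, the following hold for all $j<J$.*

1. *$|F_j|\lesssim\Lambda s+\bar\nu_j/\tau_j$.*
2. *Each $f\in\{f_j,\mathrm{rep}(v_{j,1}),\dots,\mathrm{rep}(v_{j,\Lambda})\}$ satisfies $\mathrm d_{S_j}(f,f_{j+1})\lesssim\Lambda s\tau_j+\bar\nu_j$.*
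3. *Any two functions that agree on $H_0$ have at most $6\tau s$ disagreements on $S_0$.*

Let $\mathsf M_j$ be the number of level-$j$ epochs. Let $\mathsf X_j$ be the cumulative probability of a level-$j$ disagreement at the query, defined precisely in (9), with $\mathsf X_J=T$. Let $\bar Y_t$ be the mean of $\hat Y_t$ over the coins of round $t$.

**Lemma 4.5.** *On the cover event,*
$$\max_{f\in\mathcal F}\sum_tY_t\big(f(X_t)-\bar Y_t\big)\lesssim s\tau_J+s\sum_{j<J}\tau_j\mathsf M_j+\tau\sum_{j\le J}\frac{\mathsf X_j}{\tau_j}.$$

Lemmas 4.1 and 4.4 give a system of linear inequalities among the total disagreement, novelty, audits, retirements and epochs. Solving it gives the last estimate.

**Lemma 4.6.** *Let the adversary be $\sigma$-smooth with $s\tau\le\sigma T$, and put $\Theta=\sqrt{sT/(\sigma\tau)}$. On the cover event, outside a negligible event, the right-hand side of Lemma 4.5 is $O(\Lambda\tau\Theta)$.*

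## 5 Conclusion and Discussion

A known base measure has served two purposes in smoothed analysis: it enables online learning, and it acts as public data. Theorem 3.1 shows that a learner that only issues predictions needs it for neither. The users' own covariates can replace it while remaining private, at the optimal rate in $T$ and $\sigma$ up to logarithmic factors.

Two questions remain open. The first is whether an oracle-efficient jointly private learner can attain $\sqrt T$ regret. Our accounting relies on one hint changing every probability by a bounded factor, and we do not know such a property for Gaussian FTPL. The second is the optimal dependence on $d$ and $\varepsilon$. We have not optimized the logarithmic factors.

## A Additional preliminaries

### A.1 Covers and concentration

The following is Proposition 4.2 of Voitovych et al. (2026), together with the rounding map constructed in its proof. It rests on the coupling of Haghtalab et al. (2024). Their bounds are $O(d\log(2T/\sigma))$, which is at most $s$ when $\sigma T\ge1$.

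**Proposition A.1.** *Let $\sigma T\ge1$. For every $\mu$, there are a set $\mathcal G\subseteq\mathcal F$ with $|\mathcal G|\le e^s$ and a map $\pi:\mathcal F\to\mathcal G$ with $\mu(f\ne\pi f)\le\sigma/T$ for all $f$. Against any adversary that is $\sigma$-smooth with respect to $\mu$, the* cover event
$$\sup_{f\in\mathcal F}\mathrm d_{[T]}(f,\pi f)\le s$$
*has probability at least $1-1/T$.*

**Lemma A.2.** *If $\xi_1,\dots,\xi_n\in[0,1]$ are adapted, then $\sum_u\xi_u\le2\sum_u\mathbb E[\xi_u\mid\text{past}]+x$ with probability at least $1-e^{-x}$.*

*Proof.* Since $e^\xi\le1+2\xi$ on $[0,1]$, the process $\exp\big(\sum_u\xi_u-2\sum_u\mathbb E[\xi_u\mid\text{past}]\big)$ is a supermartingale. Apply Markov's inequality. ∎

### A.2 Comparing two chains

**Lemma A.3.** *Let $P,P'$ be laws of $(G,\omega_J,\dots,\omega_0)$ with the same marginal for $G$. Let $r_m$ be the ratio of the conditional probabilities of $\omega_m$ given $(G,\omega_{>m})$ under $P'$ and $P$, and suppose $\sum_m\sup|\log r_m|\lesssim1$. Let $\phi$ take values in $[-1,1]$. Suppose that, for each $m$, outside an event $\mathcal E_m$ it equals a $[-1,1]$-valued function $\phi_m$ of $(G,\omega_{>m})$. Then*
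$$|\mathbb E_{P'}\phi-\mathbb E_P\phi|\lesssim\sum_m\mathbb E_P\big[|\log r_m|\,\mathbf 1_{\mathcal E_m}\big].$$

*Proof.* We have $\prod_mr_m-1=\sum_m(r_m-1)\prod_{n>m}r_n$, and $r_m-1$ has conditional mean zero under $P$. Hence the difference equals
$$\sum_m\mathbb E_P\Big[(r_m-1)(\phi-\phi_m)\prod_{n>m}r_n\Big].$$
The products are bounded, and $|r_m-1|\lesssim|\log r_m|$. ∎

### A.3 Charging privacy loss

Put $\lambda=\Lambda/\varepsilon$.

**Lemma A.4.** *Let $P,Q$ be laws of a finite sequence of steps. Let $\ell_n$ be the logarithm of the ratio of the conditional probabilities of step $n$ under $P$ and $Q$. Let $c_n\ge0$ be a charge determined by the first $n$ steps. Suppose that*
$$\lambda|\ell_n|\le1,\qquad\lambda^2c_n\le\tfrac1{32},\qquad\mathbb E_P[\ell_n^2\mid\text{past}]\le\mathbb E_P[c_n\mid\text{past}].$$
*Suppose also that $\lambda^2\sum_nc_n\lesssim1$ outside an event that is negligible under both laws. Then $P$ and $Q$ are $(\varepsilon/2,O(e^{-\Lambda/4}))$-close.*

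*Proof.* Condition on the past and drop the index. Since $\mathbb E_Pe^{-\ell}=1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E_P\ell\le\mathbb E_P\ell^2$. It follows that $\mathbb E_Pe^{\lambda\ell}\le1+2\lambda^2\mathbb E_Pc$. Also $\mathbb E_Pe^{-4\lambda^2c}\le1-2\lambda^2\mathbb E_Pc$. By Cauchy–Schwarz,
$$\mathbb E_P\exp(\lambda\ell/2-2\lambda^2c)\le1.$$
The product of these factors is a supermartingale, so $P(\sum_n\ell_n>\varepsilon/2)\lesssim e^{-\Lambda/4}$. Finally, $\mathbb E_Q\ell^2\le e^2\,\mathbb E_Qc$, so the same argument applies to $Q$ and $-\ell_n$ with charges $e^2c_n$. ∎

## B Proofs of privacy

We apply Lemma A.3 to a probe by taking its $m$th coordinate to be the pair of level-$m$ nodes of the main and side paths. On $\{D>m\}$ we have $Z_0=Z_{m+1}$, and the whole report is a function of $G$ and the nodes above level $m$. For any function of the report, we may therefore take
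$$\mathcal E_m=\{D\le m\}.\tag{4}$$

### B.1 One label

*Proof of Lemma 4.2.* Fix the hints. The additional term changes $M_j$ by at most $1$, so by (2) it changes each $\Phi_m$ with $m\ge j$ by at most $1$. The conditional log-probability of a level-$m$ node thus changes by at most $2/\tau_m$ for $m\ge j$, and is unchanged for $m<j$. Summing over levels gives the first claim. By Lemma A.3, (4) and (3),
$$\mathrm{TV}(P^+,P^-)\lesssim\sum_{m\ge j}\frac{P^+(D\le m)}{\tau_m}\le\frac\Lambda{\tau_j}P^+(D\le j).$$
Both bounds are preserved by averaging over the hints. ∎

### B.2 One hint

*Proof of Lemma 4.3.* Superscripts $+$ and $-$ refer to the process with and without $w$. With $w$, a path has three *hidden* bits: $\beta=a_{j+1}(w)$, $\beta'=a_j(w)$, and the value at $w$ of the voter in $w$'s group. Everything else in a node, including its vote and alarm, is *visible*.

Let $\chi$ indicate that $w\in F_j$, and put
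$$q_m=\mathbb E^+[\chi\mid\omega_{\ge m}],\qquad\hat q_m=\mathbb E^+[\chi\mid\omega_{>m},\text{ visible part of }\omega_m],\qquad q_{J+1}=\mathbb E^+\chi.$$
Let $r_m$ be the conditional probability of the visible part of $\omega_m$ given $\omega_{>m}$ with $w$, divided by the corresponding probability without $w$. Then $r_m=1$ for $m<j$. We claim that
$$|\log r_m|\lesssim\frac{\tau_j}{\tau_m}\,(\hat q_m+q_{m+1})\qquad\text{for }j\le m\le J.\tag{5}$$

We use one observation repeatedly. Suppose that adding $w$ multiplies the total weight of each visible pattern $a$ by $\varrho(a)$, where $|\log\varrho|\le y$. Then it multiplies the normalizing constant by $\bar\varrho=1/\mathbb E^+[1/\varrho]$. By Jensen's inequality and the bound $e^x-1\le e^y|x|$ for $|x|\le y$,
$$|\log\bar\varrho|\le\min\big\{y,\;e^y\,\mathbb E^+|\log\varrho|\big\}.\tag{6}$$
The probability of $a$ is multiplied by $\varrho(a)/\bar\varrho$. Write $\Delta_m=\Phi_m^+-\Phi_m^-$, which equals $\tau_m\log\bar\varrho$ for the level-$m$ pattern.

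*Level $j$.* For a visible pattern $a$ and a bit $z$, let
$$\eta(z)=\exp\big((M_j(a,z)-M_j(a))/\tau_j\big),$$
with $\eta(z)=0$ if $(a,z)$ is not a pattern. Then $\max_z\eta(z)=1$, and
$$\varrho(a)=\eta(\beta)+e^{-1}\eta(-\beta),\qquad x(a):=\mathbb P^+(\beta'\ne\beta\mid\omega_{>j},a)=\frac{e^{-1}\eta(-\beta)}{\varrho(a)}.$$
In all cases $|\log\varrho|\le1$. If $\eta(\beta)=1$, then $|\log\varrho|\le2x(a)$. Otherwise $\eta(-\beta)=1$ and $x(a)\ge1/4$. So $|\log\varrho|\le4x(a)$, and (6) gives
$$|\Delta_j|\le\tau_j\min\{1,\;4e\,q_{j+1}\}.\tag{7}$$

The same computation, with $\eta\in\{0,1\}$, applies to the visible part $v$ of the voter in $w$'s group. Write $x(v)$ for its conditional probability of disagreeing with $\beta$ at $w$.

Given the visible patterns, $w$ changes the probabilities of the vote by a factor of at most $e^4$, and those of the alarm by a factor of at most $e$. The alarm is affected only if $\chi=1$. The vote is affected only if both extensions of $v$ are patterns, in which case $x(v)\ge1/4$. These two parts therefore contribute $O(x(a)+x(v))$ to $|\log r_j|$. Altogether,
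$$|\log r_j|\lesssim x(a)+x(v)+q_{j+1}.$$
Conditioning on the vote and the alarm changes the law of the hidden bits by a bounded factor. Hence $x(a)+x(v)\lesssim\hat q_j$, which proves (5) for $m=j$.

*Level $j+1$.* Only the choice of $a_{j+1}$ is affected. Fix its visible part $a$, and define $\eta$ as before using $M_{j+1}$ and $\tau_{j+1}$. Let $q(z)$ be the value of $q_{j+1}$ when $\beta=z$. Then
$$\varrho(a)=\sum_z\eta(z)e^{\theta(z)},\qquad\theta(z)=\frac{\Delta_j(a,z)}{\tau_{j+1}}.$$
By (7), $|\theta(z)|\le\min\{1/2,2e\,q(z)\}$. Choose $z^*$ with $\eta(z^*)=1$. It follows that
$$|\log\varrho|\le\min\big\{2,\;2e\,q(z^*)+e\,\eta(-z^*)\big\},\qquad\hat q_{j+1}\ge\frac{q(z^*)+\eta(-z^*)q(-z^*)}{2e}.$$
Changing $\beta$ changes the law of $\beta'$ by a factor of at most $e^2$, so $q(1)+q(-1)\ge e^{-2}$. Multiplying by $\eta(-z^*)\le1$ shows that $\eta(-z^*)\lesssim\hat q_{j+1}$. Thus $|\log\varrho|\lesssim\hat q_{j+1}$.

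By (6), $|\Delta_{j+1}|\le4\tau_j$ and $|\Delta_{j+1}|\lesssim\tau_jq_{j+2}$. This proves (5) for $m=j+1$.

*Levels $m>j+1$.* Here $\log\varrho=\Delta_{m-1}/\tau_m$ and $\hat q_m=q_m$. By (6) and induction,
$$|\Delta_m|\le4\tau_j,\qquad|\Delta_m|\le e^{4\tau_j/\tau_m}\,\mathbb E^+\big[|\Delta_{m-1}|\;\big|\;\omega_{>m}\big].$$
The factors $e^{4\tau_j/\tau_m}$ have a bounded product. Hence $|\Delta_m|\lesssim\tau_jq_{m+1}$ uniformly in $m$, which completes the proof of (5).

*From paths to reports.* Define a third law $\mathbb P^0$ on probes. It draws each visible node as in the process without $w$. It then draws that node's hidden bits from their conditional law under $\mathbb P^+$, given the visible node and the nodes above it. Under $\mathbb P^0$, the erased report has law $P_l^-$.

The ratio $\mathbb P^+/\mathbb P^0$ is the product of the factors $r_m$ over the nodes of at most two paths. Its logarithm is bounded, by (5). This proves the first claim.

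By Lemma A.3, (4), (5) and (3),
$$\mathrm{TV}(P_l^+,P_l^-)\lesssim\sum_{m=j}^J\mathbb E^0\big[(\hat q_m+q_{m+1})\mathbf 1_{D\le j}\big]+\sum_{m=j}^l\mathbb E^0\big[(\hat q'_m+q'_{m+1})\mathbf 1_{D\le j}\big],$$
where primes refer to the side path. Under $\mathbb P^0$, hidden bits have no effect on visible nodes. We may therefore replace $\hat q_m,\hat q_m'$ by $q_m,q_m'$. We may then replace $\mathbb E^0$ by $\mathbb E^+$ at the cost of a constant.

Now $\mathbb E^+[q_m\mathbf 1_{D\le j}]$ is the probability that a probe of type $m-1$ has $D\le j$ and $w\in F_j(\omega')$, where $\omega'=\omega$ for type $-1$. Each primed term is the same probability for type $l$. On this event the probe reports $w$, unless $\omega'$ has an alarm at level $j$. The path $\omega'$ has the same law as $\omega$, and an alarm on the main path forces an audit of its level. So the exception is no more likely than the event that a probe of type $-1$ reports $w$. Each of the $O(\Lambda)$ terms is therefore $O(\Pi)$. ∎

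### B.3 Proof of privacy in Theorem 3.1

Fix the adversary's coins, and condition on the history before the challenge round $i$. We compare each of the two real executions with a *null execution*. In it, round $i$ counts toward the time limits but has no record, and its probes compute $D^\circ$ from alarms alone. Patterns, flags and alarms in round $i$ do not depend on $X_i$. Hence the null execution does not depend on the challenge record. It suffices to show that each real view is $(\varepsilon/2,O(e^{-\Lambda/4}))$-close to the null view.

**Round $i$.** Couple the probes of round $i$ in the real and null executions, and condition on them. Their audit counters differ by at most $\Lambda$. A flagged set that is reported only in the real execution has no alarm, so outside a negligible event it has fewer than $3R_j$ elements. The differences $n_{u,j}$ between the two flag counters of $u\in S_j$ then satisfy
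$$n_{u,j}\le\Lambda,\qquad\sum_un_{u,j}\le3\Lambda R_j.\tag{8}$$

**The extended view.** Give the adversary every later report and the outcome of every later counter test, except for the flags and retirement tests of record $i$. This information determines the subsequent records. It also determines the state of either execution, apart from the entries for record $i$.

Treat the probes of one round as a single step, and each counter test as a step. Let $P$ be the real law, including the withheld variables. Let $Q$ draw the revealed part of each step from the null execution, and the withheld part from its conditional law under $P$. The marginal of $Q$ on views is the null law, and $\ell_n$ is the log-ratio of the revealed parts. We now define charges for Lemma A.4.

**Tests.** Suppose that the log-odds of a test differ by $\kappa\le1$ between the two executions, and that it fires with probability $p$. Then $|\ell|\le\kappa$ if it fires, and $|\ell|\lesssim\kappa p$ otherwise. It suffices to charge $O(\kappa^2)$ when the test fires.

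Audit counters agree once the epoch containing round $i$ has ended, and each record is retired at most once per level. By (8) and $E_j\ge R_j\ge\Lambda^4/\rho$, the charges for tests total at most a constant times
$$\sum_{j<J}\bigg[\frac{\Lambda^4}{E_j^2}+\sum_u\frac{\Lambda^2n_{u,j}^2}{R_j^2}\bigg]\lesssim\Lambda\rho.$$

**Rounds.** Record $i$ enters a probe through at most $\Lambda$ sources: its term in one $M_j$, and its membership in the pools. Switch these sources on one at a time, and consider the log-ratio $\ell'$ that each contributes to the law of the revealed report.

For the term in $M_j$, Lemma 4.2 gives
$$|\ell'|\lesssim\frac1{\tau_j},\qquad\mathbb E\ell'^2\lesssim\frac\Lambda{\tau_j^2}\,\mathbb E[\text{audits of level }j\text{ in this round}].$$
Membership in $S_j$ replaces $P_l^-$ by $(1-1/\tau_j)P_l^-+P_l^+/\tau_j$. Lemma 4.3, averaged over the other hints and the groups, gives
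$$|\ell'|\lesssim\frac1{\tau_j},\qquad\mathbb E\ell'^2\lesssim\frac{\Lambda\,\mathbb E\Pi}{\tau_j^2}=\frac\Lambda{\tau_j}\,\mathbb E[\text{reports of }i\text{ at level }j\text{ in this round}].$$
A report requires an audit, so this second moment is also $O(\Lambda/\tau_j^2)$ times the expected number of audits of level $j$.

By the ratio bounds, switching on the remaining sources changes these expectations by a bounded factor. We may thus take them all under $P$. By Cauchy–Schwarz over probes and sources, it suffices to charge $O(\Lambda^4)$ times the following amounts.

- While $i\in I_j\setminus I_{j-1}$, charge $1/\tau_j^2$ per audit of level $j$.
- While $i\in S_j$ and its flag counter is below $3R_j$ at the start of the round, charge $1/\tau_j$ per report of $i$ at level $j$.
- While $i\in S_j$ and that counter is at least $3R_j$, charge $1/\tau_j^2$ per audit of level $j$.

Suppose that no counter test misbehaves, which fails with negligible probability under both laws. Then each level-$j$ epoch has at most $4E_j$ audits. The first and third cases each last at most one level-$j$ epoch, and the second involves at most $4R_j$ reports. So each level $j<J$ contributes $O(\rho)$. Level $J$ contributes at most $\Lambda T/\tau_J^2\le\Lambda s/\tau\le\rho$.

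The total charge is therefore $O(\Lambda^5\rho)=O(1/\lambda^2)$. Each single step has $|\ell|\le\rho$ and charge at most $\rho$, because $\tau\ge\Lambda^4/\rho^2$. All hypotheses of Lemma A.4 hold, and privacy follows. ∎

## C Proofs of the regret bound

### C.1 Surprise lemma with deletions

*Proof of Lemma 4.1.* For $g=\mathbf 1[f\ne f']$, let $\tilde g=\mathbf 1[\pi f\ne\pi f']$, and extend this rounding to mixtures. Rounding changes a function by at most $2\sigma/T$ in $L^1(\mu)$. On the cover event, it changes any sum over distinct rounds by at most $2s$. There are at most $e^{2s}$ rounded indicators.

(i) Consider a list of pairs $(t_e,\tilde g_e)_{e\le m}$ with distinct times. Let $U_t$ be the union of the sets $\{\tilde g_e=1\}$ with $t_e\ge t+b$. There are at most $e^{3sm}$ lists of length $m$. By Lemma A.2 and a union bound, with probability at least $1-2e^{-s}$ every list satisfies
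$$\sum_th_t(X_t)\mathbf 1[X_t\notin U_t]\le\frac2\sigma\int\sum_th_t(x)\mathbf 1[x\notin U_t]\,\mathrm d\mu(x)+5s(m+1).$$

Fix a trajectory on which this and the cover event hold, and fix $K$. Now choose a list at random. Include each time $t$ independently with probability $1/b$, together with the rounding of an indicator drawn from the mixture $h_t$. The expected length is $T/b$.

For fixed $x$, put $z_t=\sum_{u\ge t}\tilde h_u(x)$. Then $\mathbb P(x\notin U_t)\le e^{1-z_t/b}$, so
$$\sum_t\tilde h_t(x)\,\mathbb P(x\notin U_t)\le e\int_0^\infty e^{-z/b}\,\mathrm dz=eb.$$
The right-hand side of the first display therefore has expectation $O(b/\sigma+s+sT/b)$. On the other hand,
$$\#\{u\notin K:X_u\in U_u\}\le\sum_e\Big[2s+\sum_{u\le t_e-b,\;u\notin K}g_e(X_u)\Big].$$
Rounds in $K$ contribute at most $|K|$. Add the three contributions and take the expectation over the list.

(ii) Order the intervals in time, and round each $g_e$ at a total cost of $O(sm)$. For $t\in B_e$, let $\phi_t(x)$ indicate that $\tilde g_e(x)=1$ and $\sum_{e'>e}\tilde g_{e'}(x)<8$. For other $t$, let $\phi_t=0$. Then $\sum_t\phi_t(x)\le8b$ for every $x$.

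There are at most $e^{4sm}$ choices of intervals and rounded indicators. By Lemma A.2, with probability at least $1-2e^{-s}$, all choices satisfy
$$\sum_t\phi_t(X_t)\le16b/\sigma+5s(m+1).$$
Any remaining round $t\in B_e$ with $\tilde g_e(X_t)=1$ either lies in $K$ or appears in at least eight of the subtracted sums. ∎

### C.2 Closeness of consecutive levels

Write $\Gamma_j(f)=\sum_{u\in I_j}Y_uf(X_u)$. Keeping only the patterns of $f$ in (2) shows that $\Phi_j(f)\ge\Gamma_j(f)$, for any hints.

*Proof of Lemma 4.4.* Suppose that $n$ items are sampled independently at rate $\gamma$, and that $N$ are selected. Then $\mathbb Ee^{-N}\le e^{-\gamma n/2}$, so $n\le2(N+3s)/\gamma$ with probability at least $1-e^{-3s}$. Take a union bound over pairs of patterns, levels and groups. Except with probability $2\Lambda^2e^{-s}$, all pairs of functions satisfy
$$\mathrm d_{S_j}\le2\tau_j(\mathrm d_{H_j}+3s),\qquad\mathrm d_{S_j}\le2\Lambda\tau_j(\mathrm d_{H_{j,k}}+3s).$$
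Fix such hints. The third claim is immediate. By the definition of novelty,
$$\Gamma_j(f')-\Gamma_j(f)\le\nu_j+\frac{\tau_j}2\big(\mathrm d_{H_j}(f,f')+3s\big).$$

Put $\xi_j=\sum_{l\le j}(\nu_l+3\tau_ls)\le\bar\nu_j+6\tau_js$. We show by induction that $\Phi_j(f)\le\Gamma_j(f)+\xi_j$ for all $f$. Given a pattern $a$, let $f'$ attain the maximum in $M_j(a)$. The induction hypothesis for $f'$ and the last display give
$$\tau_j\log W_j(a\mid f)\le\Gamma_j(f)+\xi_j-\tau_js-\frac{\tau_j}2\,\mathrm d_{H_j}(a,f).$$
Summing over at most $e^s$ patterns completes the induction.

The same inequality, with $f=f_{j+1}$ and $\Phi_j\ge\Gamma_j$, yields
$$\mathbb P\big(\mathrm d_{H_j}(a_j,a_{j+1})\ge n\big)\le e^{\xi_j/\tau_j-n/2}.$$
This distance is thus at most $2\xi_j/\tau_j+2s$, except with probability $e^{-s}$. Each voter has normalizing constant at least $1$, so it has at most $2s$ disagreements with $a_{j+1}$, except with probability $e^{-s}$. The first two claims follow by a union bound. ∎

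### C.3 Regret of nested exponential weights

For the analysis only, extend a path by a function $g\in\mathcal G$. Given $a_0$, draw $g$ from
$$\mathcal G(a_0)=\{\pi f:f\text{ has pattern }a_0\}$$
with probability proportional to $e^{\Gamma_0(g)}$. For $j<J$, define
$$
\begin{aligned}
h_{j,t}(x)={}&\mathbb P\big(f_j(x)\ne f_{j+1}(x)\big)+\frac1\Lambda\sum_k\mathbb P\big(\mathrm{rep}(v_{j,k})(x)\ne f_{j+1}(x)\big)\\
&+\mathbf 1[j=0]\,\mathbb P\big(g(x)\ne f_0(x)\big),\\
\mathsf X_j={}&\sum_th_{j,t}(X_t).
\end{aligned}\tag{9}
$$
The probabilities are over hints and a path, given the state at the start of round $t$. Each $h_{j,t}/3$ is a predictable mixture of elements of $\mathcal D$. Set $h_{J,t}=1$.

If three quarters of the voters agree, the vote follows them with probability at least $1-e^{-\Lambda}$. Markov's inequality therefore gives
$$\mathbb P\big(Z_j\ne f_{j+1}(X_t)\big)\le4h_{j,t}(X_t)+e^{-\Lambda}.\tag{10}$$

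*Proof of Lemma 4.5.* Let $\Psi$ be the expectation of $\Phi_J$ over the hints. Initially $\Psi=0$, and at the end $\Psi\ge\max_f\sum_tY_tf(X_t)$. We bound its increments.

*Ends of epochs.* Suppose that the epochs of levels $0,\dots,j$ end. Fix the hints above level $j$, whose law does not change, and put
$$V(c)=\max_f\big[\Gamma_{j+1}(f)-\tau_{j+1}\mathrm d_{H_{j+1}}(f,c)\big].$$
Before the change, $\Phi_{j+1}\ge V$. After it, $I_j=\emptyset$, so $\Phi_j\le\tau_{j+1}s$ and $\Phi_{j+1}\le V+2\tau_{j+1}s$. The recursion (2) is monotone and commutes with adding constants. Hence $\Psi$ increases by at most $4\tau_js$.

*Within a level-0 epoch.* Define $\tilde\Phi_J$ and $\tilde\Psi$ by replacing $M_0(a)$ with $\log\sum_{g\in\mathcal G(a)}e^{\Gamma_0(g)}$. On the cover event this changes $M_0$, and hence $\Psi$, by at most $3s$. We may track $\tilde\Psi$ instead of $\Psi$ at a cost of $6s$ per level-0 epoch.

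Fix the hints, and add record $t$ to $\Gamma_0$ with weight $\theta\in[0,1]$. Let $\tilde{\mathbb P}_\theta$ be the law of $(a_J,\dots,a_0,g)$ under the modified scores. The chain rule gives
$$\frac{\mathrm d}{\mathrm d\theta}\tilde\Phi_J=\tilde{\mathbb E}_\theta\big[Y_tg(X_t)\big].$$
The modified level-0 scores are within $4s$ of the learner's. So the conditional log-probabilities of $a_m$ differ by at most $8s/\tau_m$, and those of $g$ differ by at most $2$.

In particular, $\tilde{\mathbb P}_\theta(g(X_t)\ne f_0(X_t))\lesssim\mathbb P(g(X_t)\ne f_0(X_t))$. Next, apply Lemma A.3 to $\phi=f_0(X_t)$. For $m<J$, let $\mathcal E_m$ be the event that $f_l(X_t)\ne f_{l+1}(X_t)$ for some $l\le m$, and let $\mathcal E_J$ be the whole space. After averaging over the hints,
$$\big|\tilde{\mathbb E}_\theta f_0(X_t)-\mathbb Ef_0(X_t)\big|\lesssim\sum_m\frac s{\tau_m}\sum_{l\le m}h_{l,t}(X_t)\lesssim s\sum_l\frac{h_{l,t}(X_t)}{\tau_l}.$$
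Finally, (10) gives $|\mathbb Ef_0(X_t)-\bar Y_t|\lesssim h_{0,t}(X_t)+e^{-\Lambda}$. Since $s\le\tau$, round $t$ increases $\tilde\Psi$ by at most
$$Y_t\bar Y_t+O\Big(e^{-\Lambda}+\tau\sum_l\frac{h_{l,t}(X_t)}{\tau_l}\Big).$$
Summing all increments proves the lemma. ∎

### C.4 Counting audits and retirements

*Proof of Lemma 4.6.* The assumption $s\tau\le\sigma T$ and the definitions of $J$ and $b_j$ give $\Theta\ge1$, $b_j\ge s$, and
$$s\tau_J\le2\tau\Theta,\qquad\frac T{\tau_J}\le\Theta,\qquad\frac{b_j}\sigma\le2\tau_j\Theta,\qquad\frac{sT}{b_j}\le\frac{\tau\Theta}{\tau_j}.\tag{11}$$

For $j<J$, let $\mathsf A_j$ and $\mathsf K_j$ be the numbers of audits and retirements at level $j$. Let $\mathsf N_j$ be the sum, over level-$j$ epochs, of the largest value of $\nu_j$ in the epoch. Put $\bar{\mathsf N}_j=\sum_{l\le j}\mathsf N_l$. Since epochs are nested, the sum over level-$j$ epochs of the largest value of $\bar\nu_j$ is at most $\bar{\mathsf N}_j$. Define
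$$\mathsf A=\sum_{j<J}\frac{\mathsf A_j}{\tau_j},\quad\mathsf K=\sum_{j<J}\frac{\mathsf K_j}{\tau_j},\quad\mathsf N=\sum_{j<J}\frac{\mathsf N_j}{\tau_j},\quad\mathsf X=\sum_{j\le J}\frac{\mathsf X_j}{\tau_j},\quad\mathsf M=\sum_{j<J}\tau_j\mathsf M_j.$$
Note that $\sum_j\bar{\mathsf N}_j/\tau_j\le2\mathsf N$.

Outside a negligible event, no test misbehaves, every path drawn satisfies Lemma 4.4, and the $O(\Lambda)$ applications of Lemmas 4.1 and A.2 below all hold. In particular, each level-$j$ epoch has at most $4E_j=4\tau_jR_j/\Lambda$ audits.

*Epochs.* Level $l$ expires at most $T/b_l+\mathsf A_l/E_l$ times, and each expiration ends epochs only at levels $j\le l$. By (11) and $s\Lambda/\rho\le\tau/\Lambda^3$,
$$s\mathsf M\lesssim s\tau_J+s\sum_{l<J}\tau_l\Big(\frac T{b_l}+\frac{\mathsf A_l}{E_l}\Big)\lesssim\tau\Big(\Lambda\Theta+\frac{\mathsf A}{\Lambda^3}\Big).\tag{12}$$

*Retirements.* Each retirement requires more than $R_j$ reports. By Lemma 4.4,
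$$R_j\mathsf K_j\lesssim\Lambda s\,\mathsf A_j+E_j\bar{\mathsf N}_j/\tau_j.$$
Since $R_j\ge\Lambda^4s$,
$$\mathsf K\lesssim\frac{\mathsf A}{\Lambda^3}+\frac{\mathsf N}\Lambda.\tag{13}$$

*Novelty.* Apply Lemma 4.1(ii) to the level-$j$ epochs, with $K$ the set of all rounds ever retired at level $j$. It gives $\mathsf N_j\lesssim\mathsf K_j+b_j/\sigma+s\mathsf M_j$. By (11) and (12),
$$\mathsf N\lesssim\mathsf K+\Lambda\Theta+\frac{\mathsf A}{\Lambda^3}.\tag{14}$$

*Disagreements.* Lemma 4.4 and the cover event give
$$\sum_{u\in S_j}h_{j,t}(X_u)\lesssim\Lambda s\tau_j+\bar\nu_j(t).$$
For the term involving $g$, we used that $g=\pi f$ for some $f$ that agrees with $f_0$ on $H_0$. The pool $S_j$ contains every round $u\le t-b_j$ outside $K$. Lemma 4.1(i) thus gives
$$\mathsf X_j\lesssim\mathsf K_j+\frac{b_j}\sigma+\frac{\Lambda s\tau_jT}{b_j}+\bar{\mathsf N}_j.$$
By (11),
$$\mathsf X\lesssim\mathsf K+\mathsf N+\Lambda\Theta.\tag{15}$$

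*Audits.* By (3) and Lemma A.2,
$$\mathsf A_j\le2\tau_j\sum_{\text{probes}}\frac1{\tau_{D^\circ}}+\Lambda.$$
A probe has $D^\circ=j<J$ only if its votes change at level $j$ or it has an alarm there.

By (10), the probability that $Z_j\ne Z_{j+1}$ is at most $5(h_{j,t}+h_{j+1,t})(X_t)+2e^{-\Lambda}$. By Lemma A.2, this happens in $O(\Lambda(\mathsf X_j+\mathsf X_{j+1}+1))$ probes.

An alarm requires $|F_j|>R_j\ge\Lambda^4s$. By Lemma 4.4, this forces $\bar\nu_j\gtrsim\tau_jR_j$. At most $O(\bar{\mathsf N}_j/(\tau_jR_j))$ epochs reach this value. Every alarm on a main path is an audit, so there are $O(\bar{\mathsf N}_j/\Lambda)$ such alarms at level $j$.

Finally, at most $\Lambda T=\Lambda\mathsf X_J$ probes have $D^\circ=J$. Summing over levels,
$$\mathsf A\lesssim\Lambda^2\mathsf X+\mathsf N+1.\tag{16}$$

*Solving the system.* By (15) and (16), $\mathsf A\lesssim\Lambda^2(\mathsf K+\mathsf N+\Lambda\Theta)$. Substituting this into (13) and (14) gives
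$$\mathsf K+\mathsf N\lesssim\Lambda\Theta+\frac{\mathsf K+\mathsf N}\Lambda.$$
For $C_0$ large enough, the last term can be absorbed. Hence $\mathsf K+\mathsf N\lesssim\Lambda\Theta$. It follows that $\mathsf X\lesssim\Lambda\Theta$ and $\mathsf A\lesssim\Lambda^3\Theta$, and then (12) gives $s\mathsf M\lesssim\Lambda\tau\Theta$. ∎

### C.5 Proof of the regret bound in Theorem 3.1

We show that $\mathbb E\,\mathrm{Reg}_T\lesssim\Lambda\sqrt{s\tau T/\sigma}$. If $s\tau>\sigma T$, this follows from $\mathrm{Reg}_T\le2T$. Otherwise, note that $\mathbb E[Y_t\hat Y_t]=\mathbb E[Y_t\bar Y_t]$, and apply Lemmas 4.5 and 4.6. The excluded events have probability $O(1/T)$ and contribute $O(1)$. Finally,
$$s\tau=\frac{\Lambda^{13}d^2}{\varepsilon^2}+\frac{\Lambda^{19}d}{\varepsilon^4},$$
which gives the stated bound. ∎

## D Parameter-free and oracle-efficient variants

*Proof of Corollary 3.2.* First fix $T$. Run one copy of the learner for each guess $\sigma=2^{-n}$ with $0\le n\le\lceil\log_2T\rceil$, using $\varepsilon/\Lambda$ in place of $\varepsilon$. In each round, follow a copy drawn by exponential weights with rate $\eta=\varepsilon/(\Lambda^2\sqrt T)$.

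This adds $O(\eta^{-1}\log\Lambda+\eta T)=\widetilde O(\sqrt T/\varepsilon)$ to the regret of the best copy. If $\sigma\ge1/T$, some guess lies in $[\sigma/2,\sigma]$. Otherwise (1) is trivial.

For privacy, repeat Appendix B.3 with the extended views of all copies, and also reveal which copy is followed in each round after $i$. The charges of the copies total $O(\varepsilon^2/\Lambda^3)$. Each selection step has $|\ell|\le2\eta$ and is charged $4\eta^2$. The total charge is $O(1/\lambda^2)$, so Lemma A.4 applies.

To remove $T$, restart on phases of doubling length. Each record is used in only one phase, so privacy is unchanged, and the regret bounds sum geometrically. ∎

*Proof of Proposition 3.3.* Let $k=\lceil\Lambda^2T^{3/5}/\varepsilon\rceil$ and $\alpha=T^{-1/5}/2$. Keep $k$ copies of Gaussian FTPL, and give each record to a uniformly random copy. To predict, query an independently chosen uniform copy and flip its answer with probability $\alpha$.

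Condition on the assignment of records. The challenge record affects only one copy. In each later round, the probability of predicting $1$ lies in $[\alpha,1-\alpha]$ and changes by at most $1/k$. Hence $|\ell|\le1/(k\alpha)$ and $\mathbb E\ell^2\lesssim1/(k^2\alpha)$. Lemma A.4 applies with deterministic charges, which total $O(\varepsilon^2/\Lambda^4)$.

For the regret, we may assume $\sigma\ge1/T$. The queried copy and the assigned copy have the same expected loss, and each copy faces a $\sigma$-smooth sequence. By Theorem 3.1 of Voitovych et al. (2026), a copy with $n$ records has expected regret $O(d\log^2(2n/\sigma)\sqrt{n/\sigma})$. Summing over the copies gives $\widetilde O(d\sqrt{kT/\sigma})+2\alpha T$, as claimed. ∎
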